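# A Limit on Correlation Criteria for Learning with Spike Timing Dependent Plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Legenstein and Maass showed that pairwise input correlations decide whether a linear Poisson neuron learns a binary target weight vector, on average, by teacher-forced spike timing dependent plasticity (STDP). We ask how far such a criterion can be carried over to the leaky integrate-and-fire neuron. Our neuron has instantaneous static synapses, is neither nearly silent nor saturated, and has a threshold at most a bounded number of standard deviations above its mean free potential. For a fixed input rate and a target with a large number $k$ of nonzero weights, we construct Poisson inputs on which the target cannot be learned, although any $ck$ of them are mutually independent, for a constant $c>0$. The inputs are tailored to the neuron and the target. Independence of any $k+1$ inputs does guarantee learning. Hence a criterion needs correlations of order linear in $k$.

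If the neuron is driven well above threshold and a constant fraction of the target weights is nonzero, then every synapse that should vanish can be made to end up stronger than every synapse that should survive. If in addition the input rate is at least a large constant times $\ln k$, this happens with any $k$ inputs independent, so that the order $k+1$ is exactly optimal.

## 1 Introduction

In the model of STDP with soft weight bounds [3], a presynaptic spike and a postsynaptic spike with time difference $\Delta t=t^{post}-t^{pre}$ change a weight $w\in[0,1]$ by

$$\Delta w=\begin{cases}W_+(1-w)^\mu e^{-\Delta t/\tau}, & \Delta t>0,\\ -W_-\,w^\mu e^{\Delta t/\tau}, & \Delta t\le 0.\end{cases}\tag{1}$$

Legenstein and Maass [1] studied this rule when a teacher clamps the output to that of a neuron with target weights $\mathbf w^*\in\{0,1\}^n$. Learning can fail for specially chosen spike trains [2]. But for Poisson inputs to a linear Poisson neuron, they characterized average-case convergence by two matrices of pairwise correlations. In particular, on uncorrelated inputs such a neuron can learn every nonzero target [1, Corollary 2.2]. Their simulations indicate that the criterion also predicts the performance of integrate-and-fire neurons. One might therefore hope to prove it for those neurons, perhaps after including correlations of a few higher orders. We show that no bounded order suffices.

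Higher-order correlations are known to affect the firing of integrate-and-fire neurons [5] and the outcome of nonlinear plasticity rules [6, 7]. Our examples use neither effect: the rule is the pair rule (1), and the law of the teacher train is the same as for independent inputs. The closest mathematical precedent concerns threshold gates. Bounded independence determines their output probability up to a small constant error [8]. On the other hand, the parity of $k$ random bits ($k$ odd) is independent of any $k-1$ of them, yet its correlation with their majority has order $k^{-1/2}$, like that of a single bit (see [9, Theorem 10]). We need a hidden dependence of this kind in continuous time, with leak, reset and exactly Poisson inputs. Moreover its effect has to exceed that of a true synapse, at many synapses simultaneously.

In section 2 we state the main theorem and derive its consequences. The input spike trains are constructed in section 3.

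## 2 The order of independence needed for the convergence of STDP

An *input ensemble* is a jointly stationary family $S_1,\dots,S_n$ of spike trains, each of which is Poisson with rate $r$. It is *$d$-wise independent* if any $d$ of the trains are mutually independent as entire processes. Let $\mathbf w^*$ have $k$ ones, where $1\le k<n$. We call input $i$ *relevant* if $w_i^*=1$ and *irrelevant* otherwise, and we number the relevant inputs $1,\dots,k$. They will be mutually independent in every ensemble that we consider. Their superposition $N$ is therefore Poisson with rate $R=kr$.

The teacher is a leaky integrate-and-fire neuron with instantaneous synapses [10]. We measure time in membrane time constants and voltage in units of one postsynaptic potential, so that

$$dV=(I-V)\,dt+dN.\tag{2}$$

Here $I\in\mathbb R$ is a background current. When $V$ reaches the threshold $\theta>\max\{0,I\}$, the neuron fires, and $V$ is held at $0$ for a refractory period $\tau_{ref}>0$. A firing at time $T$ produces a teacher spike at $T+t_0$, where $t_0>0$ represents the synaptic delay. A solution of (2) without reset is called a *free potential*.

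Firing occurs only at input spikes. A long pause brings $V$ close to $I$ from any state, and a suitable burst then causes firing at an input spike that does not depend on that state. Such patterns have positive probability. Hence the stationary neuron is a function of the past of $N$, and its firing times form a renewal process with some rate $0<\nu\le1/\tau_{ref}$.

The stationary free potential has mean $R+I$ and variance $R/2$. We put

$$b=R+I-\theta<R,\qquad b_+=\max\{b,0\},$$

and make two assumptions, with fixed $\nu_0,\beta>0$.

**(A1)** Firings that end an interspike interval longer than $2\tau_{ref}$ occur at rate at least $\nu_0$.

**(A2)** $b\ge-\beta\sqrt R$.

For $\tau_{ref}<\ln 2$ and large $R$, examples are the drift-driven neuron with $I=0$, $\theta=R/2$, and the fluctuation-driven neuron with $I=-R$, $\theta=\sqrt R$. Unless stated otherwise, constants depend only on $\tau,\tau_{ref},t_0,\nu_0,\beta$.

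As in [1, 3, 4], we study the mean drift of the weights, with all spike pairs contributing. Let $P_i$ be the expected sum per unit time of $e^{-|\Delta t|/\tau}$ over pairs of a spike of $S_i$ and a teacher spike with $\Delta t>0$. Let $D_i$ be the same quantity for $\Delta t\le0$. The drift is

$$\dot w_i=W_+(1-w_i)^\mu P_i-W_-w_i^\mu D_i.\tag{3}$$

**Definition 2.1** (following [1]) *The target $\mathbf w^*$ can be learned if there are $W_+,W_->0$ such that the solutions of (3) satisfy $\lim_{\mu\to0}\lim_{t\to\infty}\mathbf w(t)=\mathbf w^*$ for all initial weights.*

Put $\Lambda_i=P_i/D_i$. For $\mu>0$ the weight $w_i$ converges to $\big(1+(W_+\Lambda_i/W_-)^{-1/\mu}\big)^{-1}$. As in the proof of [1, Theorem 2.1], it follows that $\mathbf w^*$ can be learned if and only if $\Lambda_i>\Lambda_j$ for all relevant $i$ and irrelevant $j$. We say that $j$ *outranks* $i$ if $\Lambda_j>\Lambda_i$. Synapse $j$ then ends up stronger than synapse $i$ for all $W_+,W_-,\mu>0$.

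An excitatory input gains an excess of causal spike pairs (see [4]). We need to know how large this excess is.

**Lemma 2.1** *Under (A1) there is a constant $C_0$ such that the relevant synapses have a common value $\Lambda_i$ with*

$$1<\Lambda_i\le1+\frac{C_0}{b_++\sqrt R}.\tag{4}$$

*In particular, $\mathbf w^*$ can be learned on every $(k+1)$-wise independent ensemble.*

**Proof:** Consider a cycle from a firing at time $0$ to the next firing at $T$. Put

$$Y(t)=\int_{(0,t]}e^{-(t-s)/\tau}\,(dN(s)-R\,ds),\qquad \Xi=E\,Y(T).$$

The input after a firing is a fresh Poisson process, and the cycles before it are independent copies of this one. Summing over those cycles and using the symmetry of the relevant inputs, we get $D_i=\nu r\tau$ and

$$\Lambda_i-1=\frac{e^{-t_0/\tau}}{R\tau}\cdot\frac{\Xi}{1-Ee^{-T/\tau}}.$$

Since $T\ge\tau_{ref}$, it suffices to prove $0<\Xi\le\min\{\sqrt{R/\nu_0},\,2R/b_+\}$.

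The process $Y(t)^2-Rt$ is a supermartingale. Hence $\Xi^2\le R\,ET=R/\nu\le R/\nu_0$.

Next we use the Mecke formula $E\sum_{s\in N}g(s,N)=R\int Eg(s,N\cup\{s\})\,ds$, valid for nonnegative or integrable $g$ [11, Theorem 4.1]. Let $T^s$ be the firing time when a spike is added at $s$. Since $s\le T^s$ if and only if $s\le T$, the formula gives

$$\Xi=R\,E\int_0^T\big(e^{-(T^s-s)/\tau}-e^{-(T-s)/\tau}\big)\,ds.\tag{5}$$

We have $T^s\le T$. Exactly one input spike coincides with $T$, so by the same formula the set $\{s<T:T^s=s\}$ has expected length $1/R$. Thus $\Xi>0$.

Finally let $T_1\le T$ be the first time $t\ge\tau_{ref}$ with $V(t)\ge\theta-1$. An added spike raises $V$ by at most $1$, so $T^s\ge\max\{s,T_1\}$ for $s\le T$. Inserting this in (5) and integrating gives $\Xi\le R\,E(T-T_1)$. Between $T_1$ and $T$ the potential rises by less than $2$, and its mean drift $R+I-V$ is at least $b$. For $b>0$, optional stopping yields $E(T-T_1)\le2/b$. This proves (4).

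In a $(k+1)$-wise independent ensemble each irrelevant input $j$ is independent of the teacher, so $\Lambda_j=1$. ∎

The main theorem shows that irrelevant inputs can gain a larger excess through dependencies that no $d$ inputs reveal.

**Theorem 2.1** *There are constants $\delta_0,M_0,R_0,c_0,c_1>0$ with the following property. Assume (A1), (A2) and $R\ge R_0$. Let $1\le d\le k$ and $1\le m\le n-k$ be integers, let $0<\delta\le\delta_0$, and let*

$$M_0\le M\le H:=b_+\delta+\sqrt{R\delta}.$$

*Suppose that $q=e^{-c_0r/M^2}$ satisfies*

$$\eta:=\sum_{l=0}^{d-1}\binom kl q^{k-l}(1+q)^l\le R^{-5}.\tag{6}$$

*Then there is an input ensemble with the following two properties.*

*(i) The relevant inputs are mutually independent, and so are all irrelevant inputs together with any $d-1$ relevant ones. In particular the ensemble is $d$-wise independent.*

*(ii) There are $m$ irrelevant synapses with a common value*

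$$\Lambda_j\ge1+\frac{c_1M\delta}{H\sqrt{1+mr\delta}}.\tag{7}$$

The proof is given in section 3. The idea is that a relevant spike moves the potential by only one unit. We let the irrelevant inputs depend on a function of the potential that oscillates on the scale of $M$ units. This allows them to anticipate the firing as if they had moved the potential by about $M$ units. The oscillation is hidden from any $d-1$ relevant inputs, because the remaining ones fluctuate by more than $M$.

We first apply the theorem to an arbitrary neuron satisfying our assumptions.

**Corollary 2.1** *For every $r>0$ there is $c>0$ with the following property. Assume (A1) and (A2), and let $d\ge1$ and $1\le m\le n-k$ satisfy $d\,m\ln(2m)\le ck$. Then there is a $d$-wise independent ensemble in which $m$ irrelevant synapses outrank all relevant ones. In particular, if $ck\ge1$, then $\mathbf w^*$ cannot be learned on some $\lfloor ck\rfloor$-wise independent ensemble.*

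**Proof:** Take $\delta=\delta_0\le1$ and $M=A\sqrt m$. Since $H/\delta\le(b_++\sqrt R)/\sqrt{\delta_0}$, the bound (7) exceeds the bound (4) for a sufficiently large $A=A(r)\ge M_0$. The hypothesis implies $k\ge(\ln2)/c$ and $d,m\le2ck$. For small $c$ we therefore have $R\ge R_0$, $M\le H$ and $d\le k/2$. With $a=c_0r/A^2$,

$$\eta\le q^{k/2}(2ek/d)^d=\exp\Big(-\frac{ak}{2m}+d\ln\frac{2ek}{d}\Big).\tag{8}$$

The function $x\ln(2e/x)$ increases on $(0,1]$, and $d/k\le c/(m\ln(2m))$. Hence $(m/k)\,d\ln(2ek/d)=O(c\ln(1/c))$, uniformly in $m$. Also $(m/k)\ln R\to0$ uniformly as $c\to0$, because either $m\le\sqrt k$ or $m\le2ck/\ln k$. Thus (6) holds for small $c$. ∎

By Lemma 2.1 the same target can be learned on independent inputs. The two ensembles agree in the joint law of every $\lfloor ck\rfloor$ inputs. Consequently *no criterion based on the neuron, the target and these joint laws characterizes learnability.*

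For a drift-driven neuron the failure can be made complete.

**Corollary 2.2** *Fix $0<\kappa<1$. Assume (A1), $b\ge\kappa R$ and $\kappa n\le k<n$. In each of the following cases there is a $d$-wise independent ensemble in which every irrelevant synapse outranks every relevant one.*

*(a) The rate $r$ is fixed, $k\ge k_0(r,\kappa)$, and $d=\lfloor ck\rfloor$, for a suitable $c=c(r,\kappa)>0$.*

*(b) The rate satisfies $r\ge C\ln k$ for a suitable $C=C(\kappa)$, $k\ge k_0(\kappa)$, and $d=k$. In this case, removing any one relevant input leaves $n-1$ mutually independent spike trains.*

**Proof:** Condition (A2) holds since $b>0$. Take $m=n-k$, $M\ge\max\{M_0,1/\kappa\}$ and $\delta=M/b$. Then $M\le H\le2M$ and $mr\delta\le M/\kappa^2$. The excess in (7) is at least

$$\frac{c_1M}{2b\sqrt{1+M/\kappa^2}},$$

which is larger than $C_0/b$ for a sufficiently large $M=M(\kappa)$. For large $k$ we have $R\ge R_0$ and $\delta\le\delta_0$. It remains to check (6), where now $q=e^{-ar}$ with $a=c_0/M^2$.

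In case (a), the first bound in (8) is exponentially small in $k$ if $c$ is small. In case (b), take $C=14/a$, so that $q\le k^{-7}e^{-ar/2}$. Since $r^5e^{-ar/2}$ is bounded, for large $k$ we obtain

$$\eta=(1+2q)^k-(1+q)^k\le kq\,e^{2kq}\le2k^{-6}e^{-ar/2}\le(kr)^{-5}.\qquad ∎$$

On these ensembles $\Lambda$ takes just two values. If $W_-/W_+$ lies strictly between them, the limit in Definition 2.1 is the exact complement $\mathbf 1-\mathbf w^*$ of the target. If it lies below both or above both, the limit is $\mathbf 1$ or $\mathbf 0$. In case (b), Lemma 2.1 shows that the least order of independence which guarantees learning is exactly $k+1$.

## 3 Construction of the input spike trains

We now prove Theorem 2.1. Put

$$\ell=\tfrac14\min\{1,\tau_{ref}\},\qquad C_1=\frac{2}{\tau(1-e^{-\tau_{ref}/\tau})},\qquad\gamma=\frac{\nu_0\ell}{128}\le 1.$$

Choose $\delta_0\le\min\{\ell/2,\ 1/(16\beta^2),\ 1/(2C_1)\}$ such that $30\delta_0(C_1+1/\tau_{ref})\le2\gamma$. We will take $M_0\ge8$, so that $H\ge1$.

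**Step 1 (passage times):** The following estimate treats drift-driven and fluctuation-driven neurons together.

**Lemma 3.1** *Start a free potential at $\theta-y$, where $y\ge0$. Let $\zeta$ be the minimum of $\delta$ and the time it takes to reach $\theta$. Then $E\zeta\le5(y+2)\delta/H$. If $y\le H$, then also $E\zeta\ge y\delta/(8H)$.*

**Proof:** The distance $Z=\theta-V$ has velocity $R-b-Z$ and jumps by $-1$ at rate $R$. Its generator $\mathcal A$ acts on $f(z)=1-e^{-z/H}$ by

$$-\mathcal Af(z)=e^{-z/H}\Big[\frac{b+z}{H}+R\Big(e^{1/H}-1-\frac1H\Big)\Big].$$

The factor multiplying $R$ lies between $1/(2H^2)$ and $1/H^2$. We claim that for $z\ge0$,

$$\frac{1-f(z)}{4\delta}\le-\mathcal Af(z)\le\frac3\delta.\tag{9}$$

For the upper bound, each of $b_+/H$, $(z/H)e^{-z/H}$ and $R/H^2$ is at most $1/\delta$. For the lower bound, consider $\delta\,(b/H+R/(2H^2))$. If $b\ge0$, it equals $x+(1-x)^2/2\ge1/2$, where $x=b\delta/H$. If $b<0$, it is at least $1/2-\beta\sqrt\delta\ge1/4$ by (A2).

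We have $Ef(Z_\zeta)\le\Pr(\zeta=\delta)\le E\zeta/\delta$. Dynkin's formula and (9) therefore give $f(y)\le4E\zeta/\delta$. Since $f(y)\ge y/(2H)$ for $y\le H$, the lower bound follows.

Up to time $\zeta$ the process $f(Z_t)$ is a supermartingale. It starts at a value at most $y/H$, and it stays above $-2/H$ because $Z>-1$. Hence $E[f(Z_t);\,t<\zeta]\le(y+2)/H$ for every $t$. Together with Dynkin's formula and (9), this gives

$$E\int_0^\zeta f(Z_t)\,dt\le\frac{\delta(y+2)}H,\qquad E\int_0^\zeta(1-f(Z_t))\,dt\le\frac{4\delta(y+2)}H.$$

Adding these inequalities proves the upper bound. ∎

**Step 2 (the effect of shifting the potential):** With $T$ running over the firing times of the stationary neuron, define

$$F(s)=\sum_T\operatorname{sgn}(T-s)\,e^{-|T-s|/\tau},\qquad G(t)=\int_{t-\delta}^tF(s)\,ds-\int_t^{t+\delta}F(s)\,ds.$$

A spike of input $j$ at time $s+t_0$ contributes $F(s)$ to the sum that defines $P_j-D_j$. By stationarity $EF(s)=0$. The function $F$ jumps by $-2$ at each firing time, and $|F'|\le C_1$ in between. Therefore

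$$G(t)=2\sum_T(\delta-|t-T|)_++G_0(t),\qquad |G_0|\le C_1\delta^2,\quad|G_0'|\le2C_1\delta.\tag{10}$$

Consider the *block* $[0,3\ell)$. It contains at most one firing. Let $\chi$ be the indicator that the neuron is not refractory at time $0$. The free potential started from $V(0)$ has at time $\ell$ the value

$$U=U_0+\sum_{i=1}^kU_i,\qquad U_0=I+(V(0)-I)e^{-\ell},\qquad U_i=\sum_{s\in S_i\cap(0,\ell]}e^{-(\ell-s)}.$$

For $u\in\mathbb R$, start a free potential from $u$ at time $\ell$. Let $T(u)$ be the first time in $[\ell,2\ell]$ at which it is at least $\theta$, or $2\ell$ if there is none. Note that the function $T(\cdot)$ depends only on the input in $(\ell,2\ell]$. Put

$$\Psi(x)=E\big[\chi\,\big(G(T(U))-G(T(U+x))\big)\big].$$

**Lemma 3.2** *For all $x$ we have $|\Psi(x)|\le15(|x|+2)\delta/H$. For $4\le y\le H$ we have $\Psi(y)+\Psi(-y)\ge2\gamma y\delta/H$.*

**Proof:** Let $\xi(x)=\min\{|T(U+x)-T(U)|,\delta\}$. On $[\ell,2\ell]$ the two free potentials differ by an amount between $|x|/2$ and $|x|$. Applying Lemma 3.1 at the time when the higher one reaches $\theta$, we get

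$$E[\xi(x)\mid\text{input up to time }\ell]\le5(|x|+2)\delta/H.\tag{11}$$

At most one of the triangular terms in (10) is nonzero on $[\ell,2\ell]$. Its contribution to $G(T(U))-G(T(U+x))$ has modulus at most $2\xi(x)$. The contribution of $G_0$ has modulus at most $2C_1\delta\,\xi(x)\le\xi(x)$. This proves the first claim.

For the second claim, let $\chi=1$ and examine the sign of the triangular contribution.

- If the block contains no firing, or its firing occurs by time $\ell-\delta$, the contribution is zero.
- If the firing occurs at $T>\ell$, then $V(\ell)=U$. So $T(U)=\min\{T,2\ell\}$ maximizes the triangle on $[\ell,2\ell]$, and the contribution is nonnegative.
- The remaining event is a firing in $(\ell-\delta,\ell]$. It has probability at most $\delta/\tau_{ref}$, and it is determined at time $\ell$, so that (11) applies on it.

Now let $\mathcal G$ be the event that $\chi=1$ and the neuron fires in $(\ell,3\ell/2]$. A firing in this interval that ends an interspike interval longer than $2\tau_{ref}$ implies $\chi=1$. Hence $\Pr(\mathcal G)\ge\nu_0\ell/2$ by (A1).

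On $\mathcal G$ the triangular contribution for $x=-y$ equals $2\xi(-y)$. At the firing time, the lower potential is below $\theta$ by an amount between $y/2-1\ge y/4$ and $y$. Since $T(U)+\delta\le2\ell$, Lemma 3.1 gives

$$2E[\xi(-y);\mathcal G]\ge\nu_0\ell\cdot\frac{y\delta}{32H}=\frac{4\gamma y\delta}{H}.$$

By (11), the term $G_0$ and the third case above together subtract at most

$$4\delta\,(C_1+1/\tau_{ref})\cdot\frac{5(y+2)\delta}H\le30\delta\,(C_1+1/\tau_{ref})\frac{y\delta}H\le\frac{2\gamma y\delta}H$$

from $\Psi(y)+\Psi(-y)$. ∎

**Step 3 (a kernel without low frequencies):** Lemma 3.2 says that $\Psi$ has a corner at the origin. A corner can be detected without using low frequencies. Fourier smoothing appears in [12] in proofs that bounded independence suffices; here it serves the opposite purpose.

**Lemma 3.3** *There are constants $\varepsilon>0$ and $0<\omega_0<\omega_1$, and a real even Schwartz function $K$ whose Fourier transform $\hat K$ is supported in $\{\omega_0\le|\omega|\le\omega_1\}$, with the following property. If $\psi$ is measurable, $|\psi(y)|\le15(|y|+\varepsilon)$ for all $y$, and $\psi(y)+\psi(-y)\ge\gamma$ on $[1/2,1]$, then $-\int K\psi\ge\gamma/4$.*

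**Proof:** Let $\varepsilon=\gamma/240$. Choose smooth even probability densities $p_0$ and $p_1$, supported in $\{|y|\le\varepsilon\}$ and $\{1/2\le|y|\le1\}$ respectively. Then $K_0=p_0-p_1$ satisfies

$$-\int K_0\psi\ge\gamma/2-30\varepsilon=3\gamma/8.$$

It suffices to approximate $K_0$ within $\gamma/120$ in the norm $\|g\|_*=\int(1+|y|)|g(y)|\,dy$.

Let $L$ be a real even Schwartz function with $\hat L=1$ on $[-1,1]$ and $\hat L=0$ outside $[-2,2]$. Put $L_a(y)=L(y/a)/a$ and $K=K_0*L_a-K_0*L_A$, where $a<A$. Then $\hat K$ is supported in $\{1/A\le|\omega|\le2/a\}$. As $a\to0$, we have $\|K_0*L_a-K_0\|_*\to0$. The moments of $K_0$ of orders $0$ and $1$ vanish, so Taylor's formula gives $\|K_0*L_A\|_*=O(\|L_A''\|_*)=O(1/A)$ as $A\to\infty$. ∎

Set $M_0=\max\{8,2/\varepsilon,\omega_1\}$ and $K_M(x)=K(x/M)/M$. By Lemma 3.2, the function $\psi(y)=H\Psi(My)/(M\delta)$ satisfies the hypotheses of Lemma 3.3. Since $K$ is even and $\int K=0$, we conclude that

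$$E\Big[\chi\int K_M(U-u)\,G(T(u))\,du\Big]=-\int K(y)\Psi(My)\,dy\ge\frac{\gamma M\delta}{4H}.\tag{12}$$

**Step 4 (removing all terms of low order):** Let $\phi(\omega)=Ee^{\mathrm i\omega U_1}$ and $c_0=\ell\omega_0^2/12$. For $\omega_0/M\le|\omega|\le\omega_1/M$, the inequality $1-\cos x\ge x^2/3$ on $[-1,1]$ gives

$$|\phi(\omega)|=\exp\Big(-r\int_0^\ell\big(1-\cos(\omega e^{-s})\big)\,ds\Big)\le q.$$

We use the Hoeffding decomposition [13]

$$e^{\mathrm i\omega(U-U_0)}=\sum_{B\subseteq\{1,\dots,k\}}\phi(\omega)^{k-|B|}\prod_{i\in B}\big(e^{\mathrm i\omega U_i}-\phi(\omega)\big).$$

Let $Q(\omega)$ be the sum of the terms with $|B|\ge d$. For the frequencies above, the omitted terms have total modulus at most $\eta$, for every realization of the input. Define

$$\tilde K_u=\frac1{2\pi}\int\hat K(M\omega)\,e^{\mathrm i\omega(U_0-u)}Q(\omega)\,d\omega\qquad\text{if }|u-U_0|\le R^3,$$

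and $\tilde K_u=0$ otherwise. This is real, because $Q(-\omega)=\overline{Q(\omega)}$. Given any $d-1$ indices, each term of $Q$ contains a centered factor whose index is not among them. Therefore:

$(*)$ *If the input up to time $0$ and any $d-1$ relevant trains are held fixed, then $\tilde K_u$ has mean zero with respect to the segments in $(0,\ell]$ of the other relevant trains.*

For $|u-U_0|\le R^3$, condition (6) gives $|\tilde K_u-K_M(U-u)|\le\|\hat K\|_1R^{-5}$. For the remaining $u$, Markov's inequality gives

$$E\int_{|u-U_0|>R^3}|K_M(U-u)|\,du\le R^{-3}\int|K(y)|\,\big(M|y|+R\ell\big)\,dy=O(R^{-2}),$$

where we used $E|U-U_0|\le R\ell$ and $M\le H\le2R$. By (10) we have $|G|\le3\delta$ on $[\ell,2\ell]$. Replacing $K_M(U-u)$ by $\tilde K_u$ thus changes the left side of (12) by $O(\delta R^{-2})$, while the right side is at least $\gamma\delta/R$. For a sufficiently large constant $R_0$ we obtain

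$$\int|\tilde K_u|\,du\le\|K\|_1+1,\qquad E\Big[\chi\int\tilde K_u\,G(T(u))\,du\Big]\ge\frac{\gamma M\delta}{8H}.\tag{13}$$

The first bound holds for every realization of the input.

**Step 5 (the ensemble):** For a finite set $J$ of spikes in the block, let $X_u$ be the number of its spikes in $(T(u)-\delta,T(u)]$ minus the number in $(T(u),T(u)+\delta]$. With $\operatorname{sgn}0=0$, define

$$h=\alpha\chi\int\tilde K_u\operatorname{sgn}(X_u)\,du,\qquad\alpha=\frac1{2\|K\|_1+2}.$$

By (13) we have $|h|\le1/2$. Fix the relevant inputs and let $J$ be Poisson with rate $mr$. Then each $X_u$ is symmetric, so $h$ has mean zero. Thus $1+h$ is a probability density with respect to this Poisson law.

The ensemble is generated as follows.

1. Draw $k$ independent Poisson trains for the relevant inputs.
2. Divide time into blocks of length $3\ell$, with an independent uniformly distributed offset.
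3. Given these data, draw $J$ independently in each block, with the density $1+h$ of that block.
4. Delay every spike of $J$ by $t_0$, and assign it to one of $m$ irrelevant inputs, independently and uniformly at random.
5. Let any further irrelevant inputs be independent Poisson trains.

The random offset makes the ensemble stationary.

To prove (i), fix the offset, finitely many consecutive blocks, and $d-1$ relevant trains. Let $g$ be a bounded function of these trains and of $J$ on these blocks. Its expectation is $E_0[g\prod_l(1+h_l)]$, where $l$ runs over the blocks, and where under $E_0$ the train $J$ is Poisson and independent of the relevant inputs.

Place the last block at $[0,3\ell)$, and integrate over the segments in $(0,\ell]$ of the other relevant trains. Neither $g$ nor the earlier factors depend on these segments. In the last factor, $\chi$ and $X_u$ do not depend on them either. By $(*)$ the last factor can therefore be replaced by $1$. Repeating the argument removes all factors and leaves $E_0g$.

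Hence $J$ is a Poisson train of rate $mr$, independent of the chosen $d-1$ trains. Delaying and splitting it produces $m$ independent Poisson trains of rate $r$. This proves (i).

**Step 6 (the drift of the irrelevant synapses):** Under the Poisson law, $X_u$ is the difference of two independent Poisson variables with mean $\lambda=mr\delta$. Adding a spike in the first interval raises the mean of $\operatorname{sgn}X_u$ from $0$ to

$$p=\Pr(X_u\in\{-1,0\}).$$

Adding one in the second interval lowers it to $-p$. By Chebyshev's inequality, a Poisson variable with mean $\lambda$ has mass at least $3/4$ on a set of at most $5\sqrt{1+\lambda}$ integers. The Cauchy–Schwarz inequality then gives $p\ge\Pr(X_u=0)\ge1/(9\sqrt{1+\lambda})$.

For fixed relevant inputs and a Poisson train $J$ on the block, the Mecke formula yields

$$E_0\Big[\operatorname{sgn}(X_u)\sum_{s\in J}F(s)\ \Big|\ \text{relevant inputs}\Big]=mr\,p\,G(T(u)).$$

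We now compute the mean of $\sum_{s\in J}F(s)$ under the density $1+h$. The term $1$ contributes nothing, since $EF=0$. Dividing by the block length and by $m$, and using (13), we find for each of the $m$ synapses

$$P_j-D_j=\frac{\alpha rp}{3\ell}\,E\Big[\chi\int\tilde K_u\,G(T(u))\,du\Big]\ge\frac{\alpha\gamma r}{216\,\ell}\cdot\frac{M\delta}{H\sqrt{1+mr\delta}}.$$

Since $|h|\le1/2$, the mean rate of $S_j$ given the relevant inputs lies between $r/2$ and $3r/2$ at all times. Hence $0<D_j\le\frac32\nu r\tau\le3r\tau/(2\tau_{ref})$. Dividing by $D_j$ gives (7), with $c_1=\alpha\gamma\tau_{ref}/(324\,\ell\tau)$. This completes the proof of Theorem 2.1. ∎

## 4 Discussion

For the linear Poisson neuron, pairwise independence of the inputs guarantees that STDP learns every nonzero binary target on average [1]. For an integrate-and-fire neuron satisfying (A1) and (A2), at a fixed input rate, the order of independence needed for this guarantee lies between $ck$ and $k+1$. Under the conditions of Corollary 2.2(b) it is exactly $k+1$. At order $k$ there are then inputs on which the linear Poisson neuron can learn every nonzero target, while the integrate-and-fire neuron ranks all relevant synapses of the given target below all irrelevant ones.

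The ensembles are designed for a particular neuron and target, and we do not suggest that they occur in the brain. They do not conflict with the simulations in [1], which concern a specific family of inputs. Nor do they conflict with the conclusion drawn there about stable targets, since on our ensembles the target is not stable under STDP. They show that a convergence theorem for integrate-and-fire neurons needs assumptions on the inputs that go beyond correlations of any bounded order.

Our proofs concern the mean drift with clamped output and instantaneous static synapses. They do not cover the filtered currents and dynamic synapses simulated in [1]. We also leave open whether the order $k+1$ is necessary when the input rate stays fixed as $k$ grows.
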